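\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\st}{\operatorname{st}}
\newcommand{\cov}[1]{\langle #1\rangle}
\newcommand{\Cut}{\textsc{Cut}}

\begin{document}

\title{Minimisation algorithm for locally prefix-preserving functional transducers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a function has a distinguished smallest locally prefix-preserving (LPP) transducer, and whether it can be found efficiently. For every function that has an LPP transducer, both answers are positive. The LPP transducers with the fewest states need not be isomorphic, but exactly one of them emits its output at least as early as all the others. It can be computed in polynomial time from any equivalent LPP transducer. From an equivalent unambiguous transducer, it can be computed in time polynomial in the sizes of the input and the result. Over fixed alphabets it can also be identified from polynomial time and data, using positive examples for total functions and both kinds of examples for partial ones. The algorithm finds a minimum cut in a possibly infinite graph of derivatives. In contrast, minimising the number of transitions is NP-complete when the input alphabet is part of the instance.
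\end{abstract}

\begin{IEEEkeywords}
functional transducers, minimisation, canonical form, minimum cut, nondeterminism, grammatical inference
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{nference} algorithms for deterministic machines have a canonical target. RPNI \cite{RPNI} converges to the minimal DFA, and OSTIA \cite{OSTIA} to the minimal onward subsequential transducer. The latter can be computed by pushing outputs and merging states \cite{Choffrut,Mohri}, a method recently extended to several kinds of deterministic streaming transducers \cite{BP}. Nondeterminism usually destroys this picture. Minimising unambiguous automata is NP-complete \cite{JR}, and stays hard when every string has at most two computations \cite{BM}. Polynomial algorithms, such as the one for transition-based good-for-games co-B\"uchi automata \cite{AK}, are exceptions.

Mendoza-Drosik \cite{MD} proposed locally prefix-preserving functional transducers as a nondeterministic setting for RPNI and OSTIA. His analysis uses all inputs of length up to twice the number of states, and does not address whether the smallest such transducer is unique. Essentially the same restriction appears in the prefix-free transducers of Zakharov \cite{Zakharov}, who decided their equivalence in quadratic time and related them to deterministic two-tape automata. For two-tape automata there are size reductions \cite{TNU} and a query learner with nondeterministic hypotheses \cite{Yokomori}. Burjons, Frei and Raszyk \cite{BFR} convert a functional transducer to a deterministic two-tape automaton whenever one exists, and show that existence is undecidable. None of these constructions guarantees a smallest result.

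Here we show that locally prefix-preserving functional transducers have a canonical state-minimal form (Theorem~\ref{thm:canon}). It can be computed in polynomial time (Theorems~\ref{thm:alg} and~\ref{thm:min}) and, over fixed alphabets, learned from polynomial data (Theorem~\ref{thm:learn}). Counting transitions instead of states makes the problem NP-complete over unbounded input alphabets (Theorem~\ref{thm:hard}).

Three ideas are borrowed. The lattice of minimum cuts is classical \cite{FF}. Flows have long been used to minimise the registers of a circuit by retiming \cite{LS}. Penalising a cut for its distance from a reference set comes from local graph partitioning \cite{AL,OZ}. The difficulty here is that the graph to be cut is in general infinite, and no finite part containing a solution is given in advance.

\section{Assumptions}

We use the model of \cite{MD}. A transducer has finitely many states, one initial state $q_0$, a set of accepting states, and finitely many transitions $(q,\sigma,q',y)$ with input $\sigma\in\Sigma$ and output $y\in\Gamma^*$. There are no $\epsilon$-transitions and no final outputs. We write $\mathcal L(q)$ for the relation recognised from $q$. The transducer is \emph{functional} if $\mathcal L(q_0)$ is a partial function, and \emph{unambiguous} if each input has at most one accepting path. Functions are treated as sets of pairs. Throughout, $f$ is a nonempty partial function recognised by a transducer.

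A transducer is \emph{locally prefix-preserving} if the following holds for all paths $p_1,p_2$ from $q_0$: when the input and output of $p_1$ are prefixes of those of $p_2$, the path $p_1$ is a prefix of $p_2$. For trim transducers this is equivalent to a condition on single states:
\begin{quote}
$(*)$ If two distinct transitions have the same source and input symbol, then neither output is a prefix of the other.
\end{quote}
For one direction, append the two transitions to a common path. For the other, look at the first step at which $p_1$ and $p_2$ differ.

By an \emph{LPP transducer} we mean a trim functional transducer satisfying $(*)$. It is unambiguous, because two accepting paths with the same input also have the same output. It is \emph{minimal} if no equivalent LPP transducer has fewer states. When $f$ has an LPP transducer, let $m$ be the number of states of a minimal one, and put
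\[
\kappa=\max\bigl(\{m\}\cup\{|f(w)| : w\in\operatorname{dom}f,\ |w|<2m\}\bigr).
\]
Every transition of a minimal transducer lies on an accepting path of length less than $2m$, so its output has length at most $\kappa$. Hence $|f(w)|\le\kappa|w|$ on the domain of $f$. If $f$ has an LPP transducer with $n$ states and outputs of length at most $\ell$, where $\ell\ge1$, then
\begin{equation}\label{eq:kappa}
\kappa\le 2m\ell\le 2n\ell .
\end{equation}

Three examples show why pushing and merging are not enough.

\begin{enumerate}
\item \emph{Guessing can save states.} For $x\in\{0,1\}^k$ and $1\le i\le k$, let $f(xc_i)=c_i$ when the $i$th symbol of $x$ is $1$. A deterministic transducer needs different states after the $2^k-1$ nonzero strings $x$. An LPP transducer can guess and emit $c_i$ on its first transition, and then needs only $k^2+2$ states.

\item \emph{Guessing can waste states.} The identity on $\{0,1\}^*\$$ has a two-state transducer. It also has an LPP transducer which guesses and emits its input $k$ symbols ahead. That transducer has at least $2^k$ states with pairwise different domains.

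\item \emph{Minimal transducers are not unique.} Let $f(ac)=0$, $f(ad)=1$ and $f(bc)=\epsilon$. States recognising $f$, $\{(c,\epsilon)\}$ and $\{(\epsilon,\epsilon)\}$ are necessary, and so is a fourth state that reads $d$. If $a$ emits nothing, the fourth state recognises $\{(c,0),(d,1)\}$. If $a$ guesses the output, it recognises $\{(d,\epsilon)\}$. Both choices are minimal.
\end{enumerate}

Let $T,T'$ be LPP transducers for $f$. We call $T$ \emph{at least as early as} $T'$ if, for every accepted input and after every number of steps, the output so far on the accepting path of $T'$ is a prefix of that of $T$. In the second example there is no earliest LPP transducer. We will see that there always is one among the minimal transducers.

\section{Canonical transducer}

\subsection{The graph of derivatives}

For a function $h$ put
\begin{align*}
(u,v)^{-1}h&=\{(x,t):(ux,vt)\in h\},\\
y\cdot h&=\{(x,yt):(x,t)\in h\}.
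\end{align*}
We write $[u,v]=(u,v)^{-1}f$ and call $(u,v)$ a \emph{name} of this derivative. A \emph{vertex} is a nonempty derivative of $f$. Names denoting the same function denote the same vertex.

The \emph{successors} of a vertex $h$ are the nonempty functions $(\sigma,\epsilon)^{-1}h$ with $\sigma\in\Sigma$. Its \emph{children} are the nonempty functions $(\epsilon,b)^{-1}h$ with $b\in\Gamma$. It is \emph{terminal} if $h(x)=\epsilon$ for some $x$, and \emph{pending} if $h(\epsilon)$ is defined and nonempty. The vertex $f$ is not pending. The \emph{key} of $h$ is the least string of its domain in length-lexicographic order.

The \emph{tree} of $h$ has a node $y$ for every nonempty $(\epsilon,y)^{-1}h$, labelled with that vertex. No vertex occurs twice in one tree. Indeed, if $(x,t)$ belongs to the labels of both $y$ and $y'$, then $yt=h(x)=y't$.

A set $S$ of vertices \emph{covers} $h$ if
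\[
h=\bigcup_{y\in C}y\cdot g_y\qquad\text{with all }g_y\in S
\]
for some finite prefix code $C$, where $C=\{\epsilon\}$ is allowed. Necessarily $g_y=(\epsilon,y)^{-1}h$. Let $\cov S$ be the set of vertices covered by $S$. Substituting covers into a cover gives a cover. Splitting $C$ by first symbols gives the following rule:
\begin{quote}
$(**)$ A vertex outside $S$ is covered if and only if it is not terminal and all its children are covered.
\end{quote}
We call $S$ \emph{closed} if it is finite, contains $f$, contains no pending vertex, and covers all successors of its members.

\begin{lemma}\label{lem:keys}
Let $T$ be an LPP transducer for $f$ with $n$ states and outputs of length at most $\ell$. Let $S$ be the set of its state relations.
\begin{enumerate}
\item[(a)] A path from $q_0$ with label $(u,v)$ ends in a state with relation $[u,v]$. The set $S$ is closed.
\item[(b)] Every vertex of $\cov S$ has the same key as some member of $S$. These keys are shorter than $n$.
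\item[(c)] A string $z$ is the key of at most $n\ell|z|$ vertices outside $\cov S$.
\item[(d)] No vertex is both terminal and pending.
\end{enumerate}
\end{lemma}

\begin{proof}
The paths from $q_0$ with input $u$ have pairwise prefix-incomparable outputs $y_1,\dots,y_k$. If $g_1,\dots,g_k$ are the relations of their last states, then
\begin{equation}\label{eq:config}
[u,\epsilon]=\bigcup_i y_i\cdot g_i .
\end{equation}
Thus $[u,y_i]=g_i$. State relations are nonempty and not pending. By $(*)$, the transitions leaving $q$ over $\sigma$ give a cover of the corresponding successor of $\mathcal L(q)$. This proves (a).

The domain of a covered vertex is a union of domains of members of $S$. Every state accepts some string shorter than $n$. This proves (b).

Consider a vertex $[u,v]$. If no $y_i$ is a proper prefix of $v$, then the terms of \eqref{eq:config} in which $y_i$ extends $v$ give a cover of $[u,v]$. Otherwise $v=y_iy$ with $y\ne\epsilon$. Then no other $y_j$ is comparable with $v$, so $[u,v]=(\epsilon,y)^{-1}g_i$. If this vertex has key $z$, then $y$ is a nonempty prefix of $g_i(z)$. There are at most $n$ choices for $g_i$ and then at most $\ell|z|$ for $y$. This proves (c).

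A pending vertex has key $\epsilon$, so it is covered by (c). It is not in $S$, so it is not terminal by $(**)$.
\end{proof}

\subsection{Regions}

The \emph{boundary} $\partial U$ of a set $U$ of vertices consists of its members that are terminal or have a child outside $U$. Put $\st(U)=\partial U\cup\{f\}$. We call $U$ a \emph{region} if
\begin{enumerate}
\item[R1.] it contains $f$ and all successors of its members;
\item[R2.] it contains no infinite sequence in which each vertex is a child of the preceding one;
\item[R3.] its boundary is finite and has no pending vertex.
\end{enumerate}
A region may itself be infinite.

A region defines a transducer $T_U$ with state set $\st(U)$. The initial state is $f$, and a state is accepting if it contains $(\epsilon,\epsilon)$. For each state $g$ and successor $h=(\sigma,\epsilon)^{-1}g$, walk down the tree of $h$, stopping each branch at its first vertex in $\partial U$, possibly the root. For each stopping node $y$, add the transition $(g,\sigma,(\sigma,y)^{-1}g,y)$. Every transition therefore ends in $\partial U$.

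\begin{lemma}\label{lem:region}
(a) If $S$ is closed, then $\cov S$ is a region and $\st(\cov S)\subseteq S$.

(b) If $U$ is a region, then $U\subseteq\cov{\partial U}$, each state $g$ of $T_U$ recognises $g$, and the accessible part of $T_U$ is an LPP transducer for $f$.
\end{lemma}

\begin{proof}
(a) A successor of $\bigcup y\cdot g_y$ has the form $\bigcup y\cdot(\sigma,\epsilon)^{-1}g_y$. Substituting covers for the nonempty terms gives R1. By $(**)$ we have $\partial\cov S\subseteq S$, which gives R3. An infinite sequence of children starting at a covered vertex must meet $S$. One that stays in $\cov S$ would therefore meet $S$ infinitely often. This is impossible because its terms are distinct, so R2 holds.

(b) A vertex of $U\setminus\partial U$ is not terminal and has all its children in $U$. By R2 and K\"onig's lemma, the walk from any $h\in U$ down to $\partial U$ is finite. Its stopping nodes form a prefix code and give a cover of $h$. Hence $T_U$ is finite and satisfies $(*)$. We check that each state $g$ recognises $g$ by induction on the length of the input. For the empty input, this holds because $g$ is not pending. The covers of its successors give the inductive step. Since vertices are nonempty, the accessible part is trim.
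\end{proof}

For the rest of this section assume that $f$ has an LPP transducer. By the two lemmas, $m$ is the least value of $|\st(U)|$ over all regions. Call a region \emph{optimal} if it attains this value. For an optimal region, all states of $T_U$ are accessible and $T_U$ is minimal.

\begin{lemma}\label{lem:lattice}
The union and the intersection of two optimal regions are optimal regions.
\end{lemma}

\begin{proof}
Let $U,U'$ be optimal regions. We claim that each vertex $h$ belongs to at most as many of the sets $\partial(U\cap U')$, $\partial(U\cup U')$ as of the sets $\partial U$, $\partial U'$.

If $h$ lies in only one region, say $U$, then it is not in $\partial(U\cap U')$, and it is in $\partial(U\cup U')$ only if it is in $\partial U$. If $h$ lies in both, then it is in $\partial(U\cap U')$ only if it is in one of $\partial U,\partial U'$, and in $\partial(U\cup U')$ only if it is in both. This proves the claim. It gives R3 for the union and the intersection, and
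\[
|\st(U\cap U')|+|\st(U\cup U')|\le|\st(U)|+|\st(U')|=2m.
\]

Condition R1 is clear, and so is R2 for the intersection. An infinite sequence of children in the union has distinct terms, so it eventually avoids $\partial U\cup\partial U'$. From then on it cannot leave a region that contains it, contrary to R2. Both sets are therefore regions, and both terms on the left equal $m$.
\end{proof}

\begin{theorem}\label{thm:canon}
Suppose that $f$ has an LPP transducer. Then there is a greatest optimal region $U_f$. Up to renaming of states, $T_f=T_{U_f}$ is the only minimal LPP transducer for $f$ that is at least as early as every minimal one.
\end{theorem}

\begin{proof}
Let $S_0$ be the set of state relations of a minimal transducer, so that $\cov{S_0}$ is optimal. Let $U$ be any optimal region. By Lemma~\ref{lem:region}(b), and Lemma~\ref{lem:keys}(b) applied to $T_U$, the vertices of $U$ have at most $m$ keys, all shorter than $m$. Lemma~\ref{lem:keys}(c) now gives
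\begin{equation}\label{eq:volume}
|U\setminus\cov{S_0}|\le m^3\kappa\le\kappa^4 .
\end{equation}
Choose an optimal $U_f\supseteq\cov{S_0}$ that maximises the left side. By Lemma~\ref{lem:lattice} it contains every optimal region.

Let $T$ be minimal, with set of state relations $S$. Then $\cov S\subseteq U_f$. Follow the accepting paths of $T$ and $T_f$ on the same input. Suppose inductively that after reading $u$ they have emitted $v$ and $v'$, with $v$ a prefix of $v'$. On the next symbol $\sigma$ they emit $y$ and $y'$.

Both $vy$ and $v'y'$ are prefixes of the final output. If $vy$ is not a prefix of $v'y'$, then $v'y'=vy_0$ for a proper prefix $y_0$ of $y$. The transitions of $T$ cover $[u\sigma,v]$ using a code that contains $y$. Hence $S$ covers $h=[u\sigma,vy_0]$ using a code other than $\{\epsilon\}$. So $h$ is not terminal and all its children lie in $\cov S\subseteq U_f$, which means $h\notin\partial U_f$. But $h$ is the target of a transition of $T_f$, a contradiction. Thus $T_f$ is at least as early as $T$.

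Finally, suppose two minimal transducers are each at least as early as the other. They emit the same output at every step of every accepting path. By Lemma~\ref{lem:keys}(a), they have the same state relations and the same transitions between them. By Lemma~\ref{lem:region}, distinct states of a minimal transducer have distinct relations. The two transducers are therefore isomorphic.
\end{proof}

\section{Minimisation algorithm}

The algorithm stores vertices by their names. It accesses $f$ only through three kinds of \emph{tests}:
\begin{enumerate}
\item Is $[u,v]$ empty, and if not, what is its key?
\item Is $[u,v]$ terminal, and is it pending?
\item Is $[u,v]=[u',v']$?
\end{enumerate}

Its main procedure is $\Cut(s,X)$. The integer $s\ge1$ is a guessed upper bound on $\kappa$, and $X$ is a finite set of vertices. The procedure looks for a small closed set covering $X$. Call a vertex \emph{deep} if its key has length at least $s$, and put $M=s^4+1$.

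The procedure keeps a finite set $A$ of known vertices, initially $X\cup\{f\}$. For $U\subseteq A$, let $\st_A(U)$ consist of the members of $U$ that equal $f$, are terminal, or have a child in $A\setminus U$. Call $U$ \emph{feasible} if
\begin{itemize}
\item it contains $X\cup\{f\}$ and no deep vertex;
\item it contains every successor of its members that lies in $A$;
\item $\st_A(U)$ has no pending vertex.
\end{itemize}
Each round has four steps.
\begin{enumerate}
\item Call a string $z$ \emph{crowded} if $|z|<s$ and more than $s^3$ vertices of $A$ have key $z$. Fail if more than $s$ strings are crowded. Let $R$ be the set of vertices of $A$ with a crowded key.

\item Give each feasible set the cost
\[
c(U)=M\,|\st_A(U)|+|U\mathbin{\triangle}R|,
\]
where $\triangle$ denotes symmetric difference. Fail if no feasible set costs less than $M(s+1)$. Otherwise let $U$ be the least feasible set, under inclusion, of minimum cost. Put $S=\st_A(U)$.

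\item For every $h$ that lies in $X$ or is a successor of a member of $S$, search the tree of $h$ depth first, without descending below members of $S$. If the search meets a vertex outside $S$ that is terminal or deep, add the whole branch from $h$ to that vertex to $A$ and start a new round.

\item If no search meets such a vertex, return $S$.
\end{enumerate}

The set $R$ is an estimate of the unknown region. The second term of the cost keeps $U$ close to this estimate, and this is what will bound the number of rounds.

Step 2 is a minimum cut computation. Take a source, a sink, and two nodes $h,\bar h$ for each $h\in A$. Add arcs of infinite capacity
\begin{itemize}
\item from the source to each member of $X\cup\{f\}$, and from each deep $h$ to the sink;
\item from $h$ to its successors in $A$, and from $\bar h$ to the children of $h$ in $A$;
\item from $\bar h$ to the sink when $h$ is terminal or $h=f$.
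\end{itemize}
Add an arc from $h$ to $\bar h$, of infinite capacity if $h$ is pending and of capacity $M$ otherwise. Finally add unit arcs from the source to each $h\in R$, and from each $h\notin R$ to the sink.

Fix the set $U$ of unbarred nodes on the source side. A node $\bar h$ with $h\in U$ can join the source side without cutting an infinite arc exactly when $h\notin\st_A(U)$. A node $\bar h$ with $h\notin U$ can stay on the sink side at no cost. So the cheapest cut for this $U$ has capacity $c(U)$ if $U$ is feasible, and infinite capacity otherwise. When a finite cut exists, the nodes reachable from the source in the residual network of a maximum flow form the least source side of a minimum cut \cite{FF}. Hence the set required in step 2 exists and can be found in polynomial time.

The full algorithm has two stages.

\emph{Stage 1} finds the number of states. Run $\Cut(s,\emptyset)$ for $s=1,2,\dots$. Whenever a set $S$ is returned, build the accessible part of $T_{\cov S}$. Let $n$ be its number of states, and let $\ell$ be the maximum of $1$ and the lengths of its outputs. If $s\ge2n\ell$, keep $s$ and $S$ and go to Stage 2.

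\emph{Stage 2} makes the transducer earliest. Look for a child $h\notin\cov S$ of a member of $S$ such that $\Cut(s,S\cup\{h\})$ returns a set of size $|S|$. If there is one, replace $S$ by the returned set and repeat. Otherwise output $T_{\cov S}$.

\section{Proof of minimality}

We first bound the number of rounds, whether or not the guess $s$ is large enough.

\begin{lemma}\label{lem:rounds}
$\Cut(s,X)$ stops after $O(s^{11})$ rounds. If it does not fail, it returns a closed set that covers $X$, has at most $s$ members, and contains no deep vertex.
\end{lemma}

\begin{proof}
Each search is finite. Only finitely many inputs are shorter than $s$, so a tree contains only finitely many vertices that are not deep. If the search from $h$ meets no terminal or deep vertex outside $S$, then $h$ is covered by $(**)$. The other properties of a returned set follow from feasibility and the bound on the cost.

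To each round that passes step 2 assign the triple
\[
\bigl(\text{number of crowded strings},\ c(U),\ |U|-|R|\bigr).
\]
The first entry is at most $s$. The other two have absolute value less than $M(s+1)$. So there are $O(s^{11})$ possible triples, and it suffices to show that they increase strictly in lexicographic order.

Consider two consecutive such rounds, and mark the objects of the second with primes. Since $A\subseteq A'$, crowded strings stay crowded. Suppose no new one appears, so that $R'\cap A=R$. Put $W=U'\cap A$. Then $W$ is feasible in the first round, and
\begin{align*}
\st_A(W)&\subseteq\st_{A'}(U'),\\
W\mathbin{\triangle}R&=(U'\mathbin{\triangle}R')\cap A .
\end{align*}
Hence $c'(U')\ge c(W)\ge c(U)$.

Suppose these costs are equal. Then $\st_A(W)=\st_{A'}(U')$ and $U'\mathbin{\triangle}R'\subseteq A$. Also $W\supseteq U$, because $U$ is the least set of minimum cost. Therefore
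\[
|U'|-|R'|=|W|-|R|\ge|U|-|R| .
\]
If this is an equality too, then $W=U$ and $\st_{A'}(U')=S$.

Let $h_0,\dots,h_k$ be the branch added between the two rounds. It lies in $A'$ and avoids $S$. The vertex $h_0$ lies in $X$ or is a successor of a member of $S\subseteq U'$, so $h_0\in U'$. If $h_i\in U'$ and $i<k$, then $h_{i+1}\in U'$, since $h_i\notin\st_{A'}(U')$. Thus $h_k\in U'\setminus\st_{A'}(U')$. Such a vertex is neither deep nor terminal, contrary to the choice of the branch.
\end{proof}

Next we show that the second term of the cost never outweighs a single state.

\begin{lemma}\label{lem:opt}
Suppose $f$ has an LPP transducer with $n\le s$ states and outputs of length at most $s$, whose state relations cover $X$. Then $\Cut(s,X)$ returns a set with at most $n$ members.
\end{lemma}

\begin{proof}
Let $S^*$ be the set of these state relations, and $Z$ the set of their keys. Then $|Z|\le s$, and every string in $Z$ is shorter than $s$. In any round put $W=\cov{S^*}\cap A$. By Lemma~\ref{lem:keys}(b), $W$ has no deep vertex. By Lemma~\ref{lem:region}(a), it is feasible and $\st_A(W)\subseteq S^*$.

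By Lemma~\ref{lem:keys}(c), a string shorter than $s$ is the key of at most $s^3$ vertices outside $\cov{S^*}$. A crowded string is therefore the key of a covered vertex, and so belongs to $Z$. In particular, step 1 does not fail.

Every vertex of $W\cup R$ thus has its key in $Z$. Fix $z\in Z$. If $z$ is crowded, the vertices of $W\mathbin{\triangle}R$ with key $z$ lie outside $\cov{S^*}$, so there are at most $s^3$ of them. If $z$ is not crowded, all of $A$ has at most $s^3$ vertices with key $z$. It follows that
\[
c(W)\le Mn+s^4<M(n+1).
\]
So step 2 does not fail, and it chooses $S$ with $|S|\le n$. By Lemma~\ref{lem:rounds}, some round returns its set.
\end{proof}

\begin{theorem}\label{thm:alg}
If $f$ has an LPP transducer, the algorithm outputs $T_f$. Its number of steps, including the tests and the writing of their arguments, is polynomial in $\kappa$, $|\Sigma|$ and $|\Gamma|$.
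\end{theorem}

\begin{proof}
Every closed set has at least $m$ members, by Lemma~\ref{lem:region}. For $s\ge\kappa$, Lemma~\ref{lem:opt} therefore shows that $\Cut(s,\emptyset)$ returns exactly $m$ vertices. The transducer built from them is minimal, so $n,\ell\le\kappa$. Hence Stage 1 ends with $s\le2\kappa^2$. Conversely, when it ends, \eqref{eq:kappa} gives $s\ge\kappa$, and so $|S|=m$.

In Stage 2, $U=\cov S$ is always an optimal region with $\st(U)=S$. Each replacement enlarges it strictly, so by \eqref{eq:volume} there are at most $\kappa^4$ replacements.

Suppose a member of $S$ has a child $h\in U_f\setminus U$. The states of $T_f$ cover $S\cup\{h\}\subseteq U_f$, so Lemma~\ref{lem:opt} allows another replacement. At the end there is therefore no such child, and $\partial U\subseteq\partial U_f$. Both regions are optimal, so $S=\st(U)=\st(U_f)$. Lemma~\ref{lem:region}(b) gives $U_f\subseteq\cov S=U$. The output is $T_f$.

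It remains to count the work. The total number of rounds is polynomial. Each round increases the greatest length of the input part of a name by at most one. If $[u,v]$ is not deep and has key $z$, then $v$ is a prefix of $f(uz)$, so
\[
|v|\le\kappa(|u|+s).
\]
The searches descend only from vertices that are not deep. Hence all names and all searched branches have polynomial length.

A vertex that is not terminal has a child, and no member of $S$ occurs twice in a tree. A search therefore visits at most $|S|+1$ branches. It follows that $A$ and the networks have polynomial size. The arcs of each network are found with polynomially many tests.

The same search decides membership in $\cov S$ for a returned set $S$. Indeed, covered vertices share their keys with members of $S$, so they are not deep. By $(**)$, a search from a covered vertex then meets no terminal or deep vertex outside $S$. This lets us compute $\partial\cov S\subseteq S$. Each walk defining $T_{\cov S}$ has at most $|S|$ branches and meets no deep vertex, so this transducer is also built in polynomial time.
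\end{proof}

To answer the tests we use a classical fact \cite{Schutz,Tzeng}. Two weighted automata over $\mathbb Q$, of dimensions $d$ and $d'$, are equivalent if they agree on all strings shorter than $d+d'$, and their equivalence is decidable in polynomial time.

\begin{lemma}\label{lem:tests}
Let $f$ be given by an unambiguous transducer $T$. The tests can be answered in time polynomial in the size of $T$ and the lengths of the names. Keys, shortest witnesses of terminality, and shortest inputs separating two derivatives have length polynomial in the same quantities.
\end{lemma}

\begin{proof}
Let $T$ have $N$ states. Record in each state how many symbols of $v$ have been emitted. Discard transitions that disagree with $v$, and erase the output symbols that belong to $v$. Accept in the accepting states of $T$ once all of $v$ has been emitted. This gives an unambiguous transducer for $[\epsilon,v]$ with $N(|v|+1)$ states, and $[u,v](x)=[\epsilon,v](ux)$.

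Emptiness and the key are found by a shortest path search from the states reached on $u$. For terminality, do the same using only transitions with empty output, also while reading $u$. These witnesses are shorter than $N(|v|+1)$. To see whether the vertex is pending, evaluate the transducer on $u$.

For equality we use the usual encoding of strings as numbers. Identify $\Gamma$ with the nonzero digits in base $\beta=|\Gamma|+1$. Let $\nu(t)>0$ be the number written $1t$. Appending $y$ replaces $\nu$ by $\beta^{|y|}\nu+\operatorname{val}(y)$, where $\operatorname{val}(y)$ is the number written $y$. This is a linear map of the pair $(\nu,1)$.

By unambiguity, a weighted automaton of dimension $2N(|v|+1)$ therefore computes $x\mapsto\nu([u,v](x))$, with value $0$ outside the domain. The prefix $u$ is absorbed into its initial vector. All entries have polynomially many bits. Since $\nu$ is injective and positive, the quoted fact finishes the proof.
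\end{proof}

\begin{theorem}\label{thm:min}
Given an LPP transducer for $f$, the minimal transducer $T_f$ can be computed in polynomial time. More generally, given an unambiguous transducer $T$ for a function $f$ that has an LPP transducer, $T_f$ can be computed in time polynomial in $m$ and the size of $T$.
\end{theorem}

\begin{proof}
If the outputs of $T$ have length at most $\ell$, where $\ell\ge1$, then $\kappa\le2m\ell$. Apply Theorem~\ref{thm:alg} and Lemma~\ref{lem:tests}. If $T$ is itself LPP, then $m$ is at most its number of states.
\end{proof}

\section{Proof of learning from polynomial data}

As in \cite{MD}, a rejected input is presented with a special output $\#$. A \emph{sample} of $f$ is a finite set of pairs $(w,f(w))$ with $w\in\operatorname{dom}f$ and pairs $(w,\#)$ with $w\notin\operatorname{dom}f$. Its size is the total length of its strings plus the number of pairs. We use identification from polynomial time and data \cite{Gold,dlH}.

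\begin{theorem}\label{thm:learn}
For fixed alphabets there is a polynomial-time learner with the following properties, for every $f$ that has an LPP transducer.
\begin{enumerate}
\item[(a)] On a sample of $f$ with at least one positive example, it returns an LPP transducer consistent with the sample.
\item[(b)] There is a sample $E_f$, of size polynomial in $\kappa$, such that it returns $T_f$ on every sample of $f$ containing $E_f$.
\end{enumerate}
If $f$ is defined on all of $\Sigma^+$, then $E_f$ needs only positive examples.
\end{theorem}

By \eqref{eq:kappa}, the size of $E_f$ is polynomial in the size of any LPP transducer for $f$.

\begin{proof}
Let $E$ be the sample. The learner regards the empty input as rejected unless $(\epsilon,\epsilon)\in E$. Say that $x$ is \emph{observed} for the name $(u,v)$ if $ux$ occurs as an input in $E$ or $ux=\epsilon$. For an observed $x$, the sample determines the value of $[u,v](x)$, or shows that it is undefined.

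The learner runs the algorithm and answers the tests from the observations. As the key, it reports the least observed string with a defined value, and it reports emptiness if there is none. It reports a vertex as terminal or pending exactly when an observation shows this. It reports two derivatives as different exactly when a string observed for both separates them.

To define $E_f$, run the algorithm with the true answers. For each key found, and each answer ``terminal'', ``pending'' or ``different'', include the one or two examples that make a shortest witness observed, using the key itself in the first case. Include $(\epsilon,\epsilon)$ if it belongs to $f$, and omit $(\epsilon,\#)$. For each transition of $T_f$, also include an example with input shorter than $2m$ whose accepting path uses that transition.

This sample has polynomial size, by Theorem~\ref{thm:alg} and by Lemma~\ref{lem:tests} applied to $T_f$. Further correct examples cannot produce a smaller key or a witness to a false statement. So on any $E\supseteq E_f$ the learner repeats the true run and obtains $T_f$.

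Let $L$ be the size of $E$. If $E\supseteq E_f$, the examples for the transitions give $m\le L+1$ and bound the output lengths of $T_f$ by $L$. Then $\kappa\le2(L+1)^2$. The learner can therefore abandon the run after the number of steps that Theorem~\ref{thm:alg} allows for this value. It also abandons the run if false answers make a step impossible, or if the result is not an LPP transducer consistent with $E$. These conditions can be checked in polynomial time, using \cite{BCPS} for functionality.

If the run is abandoned, let $e\subseteq f$ be the set of positive examples. It has polynomially many derivatives, each contained in a derivative of $f$. By Lemma~\ref{lem:keys}(d), none of them is both terminal and pending. The set of all nonempty derivatives of $e$ is therefore a region for $e$, whose boundary consists of the terminal ones. Lemma~\ref{lem:region}(b) gives, in polynomial time, an LPP transducer recognising exactly $e$. The learner returns it.
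\end{proof}

\section{Proof of hardness for transitions}

The minimal trim DFA has both the fewest states and the fewest transitions. For LPP transducers the two measures behave differently.

\begin{theorem}\label{thm:hard}
Given an LPP transducer and an integer $k$, it is NP-complete to decide whether an equivalent LPP transducer has at most $k$ transitions. The input alphabet is part of the instance. Hardness holds even if the output alphabet is binary and all accepted inputs have length two.
\end{theorem}

\begin{proof}
We may assume that $k$ is less than the number of transitions of the given transducer. Let $\ell$ bound its output lengths. An equivalent trim transducer with at most $k$ transitions has at most $k+1$ states, and hence outputs of length at most $(2k+1)\ell$. We can guess it and check that it is LPP. Equivalence is then checked with the encoding of Lemma~\ref{lem:tests}. So the problem is in NP.

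For hardness we reduce from independent set. Let $G$ be a nonempty simple graph, and let $H$ be obtained by subdividing each edge twice. Their independence numbers satisfy $\alpha(H)=\alpha(G)+|E(G)|$ \cite{Poljak}.

Turn $H$ into an acyclic directed graph with added leaves. Each original node points to two new leaves. On each subdivided edge $x,p,p',x'$, the node $p$ points to $x$ and $p'$, and $p'$ points to $x'$ and one new leaf. Label the two arcs leaving each inner node with $0$ and $1$.

From any node $p$ there is at most one path to each leaf. Let $g_p$ map each leaf reachable from $p$ to the label of that path, and let $d_p$ be the number of these leaves. Distinct nodes reach distinct sets of leaves. Put $r_p=d_p-1\ge1$ for an inner node, and $r_p=1$ for a leaf.

The input alphabet consists of the leaves and of $r_p$ new \emph{selectors} for each node $p$. Define $f(ac)=g_p(c)$ when $a$ is a selector of $p$ and $c\in\operatorname{dom}g_p$. This function has a deterministic transducer with one intermediate state per node, which emits nothing on selectors. It has
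\[
B=\sum_p(r_p+d_p)
\]
transitions. We claim that the minimum is $B-\alpha(H)$.

Let $O$ be independent in $H$. For each $p\in O$, delete its state. Replace each transition entering it by two transitions, with outputs $0$ and $1$, to the states of the nodes it points to. Those nodes are not in $O$. The result is an LPP transducer for $f$, and each $p\in O$ saves $d_p-r_p=1$ transition.

Conversely, take any LPP transducer for $f$. Let $O$ be the set of nodes $p$ such that $g_p$ is not a state relation. By Lemma~\ref{lem:keys}(a), a transition over a selector of $p$ outputs the label of a path from $p$ to some node $p'$, and enters a state with relation $g_{p'}$. In particular, $O$ contains no leaf. For $p\notin O$, a state with relation $g_p$ has at least $d_p$ outgoing transitions, and each selector of $p$ needs at least one transition.

Now let $p\in O$ point to $k_p$ nodes of $O$. The transitions over a selector of $p$ must account for all leaves below $p$, using only nodes outside $O$. So there are at least $2+k_p$ of them. The total number of transitions is at least
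\[
B+\sum_{p\in O}\bigl(r_p(1+k_p)-d_p\bigr)\ \ge\ B-|O|+\sum_{p\in O}k_p .
\]
The last sum counts the edges of $H$ inside $O$. Removing one endpoint of each such edge leaves an independent set, so the right side is at least $B-\alpha(H)$. This proves the claim and the theorem.
\end{proof}

\section{Conclusions}

Every function with an LPP transducer has a canonical smallest one, which can serve as the target of inference. When all outputs are empty, condition $(*)$ means determinism, and $T_f$ is the minimal trim DFA. When outputs are present, the first example shows that $T_f$ can be exponentially smaller than every equivalent deterministic transducer.

Final outputs can be added to the model. Replace $f$ by $f_\$(w\$)=f(w)$, where $\$$ is a new input symbol. Final outputs then become transitions over $\$$ into one new accepting state. Conversely, in an LPP transducer for $f_\$$ each state has at most one transition over $\$$, by functionality and $(*)$. Accepting states are entered only over $\$$ and are never left, so they can be removed again. The two minimum sizes differ by exactly one. Hence state minimisation remains polynomial for LPP transducers with final outputs, a class that includes the transducers learned by OSTIA.

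The exponents in our bounds are large and have not been optimised. We do not know the complexity of minimising transitions over a fixed input alphabet, or of minimising states when $(*)$ is kept but functionality is dropped.

\begin{thebibliography}{99}

\bibitem{RPNI} J.~Oncina and P.~Garc\'ia, ``Inferring regular languages in polynomial update time,'' in \emph{Pattern Recognition and Image Analysis}, World Scientific, 1992.

\bibitem{OSTIA} J.~Oncina, P.~Garc\'ia and E.~Vidal, ``Learning subsequential transducers for pattern recognition interpretation tasks,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~15, 1993.

\bibitem{Choffrut} C.~Choffrut, ``Minimizing subsequential transducers: a survey,'' \emph{Theoret. Comput. Sci.}, vol.~292, 2003.

\bibitem{Mohri} M.~Mohri, ``Minimization algorithms for sequential transducers,'' \emph{Theoret. Comput. Sci.}, vol.~234, 2000.

\bibitem{BP} C.~Bianchini and G.~Puppis, ``Minimization of streaming transducers,'' in \emph{LICS}, 2026, arXiv:2605.11190.

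\bibitem{JR} T.~Jiang and B.~Ravikumar, ``Minimal NFA problems are hard,'' \emph{SIAM J. Comput.}, vol.~22, 1993.

\bibitem{BM} H.~Bj\"orklund and W.~Martens, ``The tractability frontier for NFA minimization,'' \emph{J. Comput. System Sci.}, vol.~78, 2012.

\bibitem{AK} B.~Abu Radi and O.~Kupferman, ``Minimizing GFG transition-based automata,'' in \emph{ICALP}, 2019.

\bibitem{MD} A.~Mendoza-Drosik, ``Nondeterministic functional transducer inference algorithm,'' arXiv:2011.05710, 2020.

\bibitem{Zakharov} V.~A. Zakharov, ``Equivalence checking of prefix-free transducers and deterministic two-tape automata,'' in \emph{LATA}, 2019.

\bibitem{TNU} H.~Tamm, M.~Nyk\"anen and E.~Ukkonen, ``On size reduction techniques for multitape automata,'' \emph{Theoret. Comput. Sci.}, vol.~363, 2006.

\bibitem{Yokomori} T.~Yokomori, ``Learning two-tape automata from queries and counterexamples,'' in \emph{COLT}, 1993, pp.~228--235.

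\bibitem{BFR} E.~Burjons, F.~Frei and M.~Raszyk, ``From finite-valued nondeterministic transducers to deterministic two-tape automata,'' in \emph{LICS}, 2021, arXiv:2005.13710.

\bibitem{FF} L.~R. Ford and D.~R. Fulkerson, \emph{Flows in Networks}. Princeton University Press, 1962.

\bibitem{LS} C.~E. Leiserson and J.~B. Saxe, ``Retiming synchronous circuitry,'' \emph{Algorithmica}, vol.~6, 1991.

\bibitem{AL} R.~Andersen and K.~J. Lang, ``An algorithm for improving graph partitions,'' in \emph{SODA}, 2008.

\bibitem{OZ} L.~Orecchia and Z.~A. Zhu, ``Flow-based algorithms for local graph clustering,'' in \emph{SODA}, 2014.

\bibitem{Schutz} M.-P. Sch\"utzenberger, ``On the definition of a family of automata,'' \emph{Information and Control}, vol.~4, 1961.

\bibitem{Tzeng} W.-G. Tzeng, ``A polynomial-time algorithm for the equivalence of probabilistic automata,'' \emph{SIAM J. Comput.}, vol.~21, 1992.

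\bibitem{Gold} E.~M. Gold, ``Complexity of automaton identification from given data,'' \emph{Information and Control}, vol.~37, 1978.

\bibitem{dlH} C.~de~la Higuera, ``Characteristic sets for polynomial grammatical inference,'' \emph{Machine Learning}, vol.~27, 1997.

\bibitem{BCPS} M.-P. B\'eal, O.~Carton, C.~Prieur and J.~Sakarovitch, ``Squaring transducers: an efficient procedure for deciding functionality and sequentiality,'' \emph{Theoret. Comput. Sci.}, vol.~292, 2003.

\bibitem{Poljak} S.~Poljak, ``A note on stable sets and colorings of graphs,'' \emph{Comment. Math. Univ. Carolinae}, vol.~15, 1974.

\end{thebibliography}

\end{document}
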